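\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\I}{{\mathbf I}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A polling system that gains and loses stability infinitely often as its variances tend to zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chernova, Foss and Kim found a polling system with two queues whose stability region is not determined by the means of the primitives. We ask whether the means determine it in the limit where the distributions concentrate at their means. For phase-type distributions, with renewal input to the exhaustively served queue, we find all means for which they do. These form a set of full measure. At the other extreme, there are means and an interval of arrival rates for which the system with Erlang distributions of order $N$ is positive recurrent for infinitely many $N$ and transient for infinitely many $N$. This happens exactly when a Stieltjes continued fraction built from the means diverges. We also obtain a necessary and sufficient condition for unique ergodicity of Bruin--Troubetzkoy interval translation maps of infinite type.
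\end{abstract}

\section{Introduction}

We study a polling system in which one server alternates between two queues and adapts its service limit at one of them to what it finds at the other. The stability of a queueing model can often be decided from first moments, but not always; see Dai et al.\ (2004), Foss (2009) and Chernova et al.\ (2011). A particularly simple example is due to Chernova et al.\ (2012). There the server empties station 2 at each visit and serves one customer at station 1, or up to $1+m$ customers if it has just found station 2 empty. With Poisson inputs and exponential travel times, the stability condition contains a value of the Laplace transform of a service time.

One may expect this effect to be caused by variability, and to disappear with it. So we fix the means and let four distributions concentrate at them: those of the two service times, of the travel time, and of the interarrival time at station 2. All four are taken to be of phase type, so the system is a countable Markov chain. {\it Does the stability region converge?}

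We answer this question for all values of the means. A Euclidean-type algorithm turns the means into a finite or infinite sequence of positive integers $k_0,k_1,\ldots$. For almost all means the region has a limit, which is explicit and does not depend on how the distributions concentrate. There are exactly two obstructions. The first is a resonance between commensurable means. The second is divergence of the infinite continued fraction
\begin{equation}\label{stieltjes}
\cfrac{k_0}{1+\cfrac{k_1}{1+\cfrac{k_2}{1+\cdots}}}\ .
\end{equation}
In the second case, and only then, convergence fails even for Erlang distributions of growing order $N$. For a whole interval of arrival rates at station 1, the system then gains and loses stability infinitely often, although no mean changes and the four variances decrease to zero. We find the upper and lower limits of the critical arrival rate. Their ratio can be arbitrarily close to $1+m/2$, and this constant is sharp.

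The reason is that, in the absence of noise and for a range of means, successive waiting times at station 2 are iterates of an interval translation map in the sense of Boshernitzan and Kornfeld (1995). This map turns out to belong to the family of Bruin and Troubetzkoy (2003). The algorithm and the substitutions used below are theirs. They also showed that such a map is not uniquely ergodic if $k_{n+1}/k_n$ eventually exceeds a constant greater than one, and gave sufficient conditions for unique ergodicity. Further sufficient conditions are in Bruin and Radinger (2023) and Hubert and Skripchenko (2026). We add two facts that appear to be new. A map of infinite type is uniquely ergodic if and only if \eqref{stieltjes} converges. Moreover, when \eqref{stieltjes} diverges, vanishing Erlang noise never selects a limiting regime: it favours each of the two extreme regimes in turn.

Related effects have been seen in other models. Servi (1986) observed dependence on the initial state in vacation queues with periodic input. Piecewise contracting interval maps describe the large-scale behaviour of the systems of MacPhee et al.\ (2006) and Fernandes and Pires (2019). Here the map acts on individual customers and decides stability itself. The result also resembles the non-convergence of Gibbs measures at zero temperature (Chazottes and Hochman (2010)).

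\section{The Model and Its Stability Threshold}

Customers come to station 1 in a Poisson stream of rate $\lambda_1>0$, and to station 2 in a renewal stream of rate $\lambda_2$. The service times have means $b_1$ and $b_2$, and each journey between the stations has mean duration $\gamma$. All these times form mutually independent i.i.d.\ sequences. The four {\it primitives} are the interarrival time at station 2, the two service times and the travel time. They are strictly positive and have phase-type distributions. Their vector of means is $\theta=(1/\lambda_2,b_1,b_2,\gamma)$, and we always assume $\rho:=\lambda_2b_2<1$.

Fix an integer $m\ge1$. A cycle begins when the server reaches station 2. If there are customers there, the cycle is {\it standard}: the server works in order of arrival until that station is empty, goes to station 1, serves at most one customer, and returns. Otherwise the cycle is {\it modified}: the server goes to station 1 at once, works until that station is empty or $1+m$ customers have been served, and returns.

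The queue lengths, together with a finite amount of information on the server and the phases, form a Markov chain. Let $o$ be the configuration in which station 2 is empty, the server is travelling towards it, and the current travel and interarrival times are in fixed initial phases. For every $q\ge0$, the state with configuration $o$ and $q$ customers at station 1 is accessible from all states. So the chain has a single closed class. We call the system {\it stable} or {\it transient} if this class is positive recurrent or transient, respectively.

A sequence of systems with common means $\theta$ {\it concentrates} if the mean absolute deviations of the four primitives tend to zero. In the {\it Erlang system of order $N$}, each primitive is a sum of $N$ i.i.d.\ exponential variables. Put
$$
a=2\gamma+b_1,\qquad A=2\gamma+(1+m)b_1,\qquad \delta=1/\lambda_2-b_2 .
$$
Every triple with $\delta>0$ and $A/(1+m)<a<A$ arises in this way. The letter $C$ denotes positive constants that depend only on $\theta$ and $m$.

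\subsection{Embedded Waiting Times}

Following Chernova et al.\ (2012), consider the {\it saturated} system, in which station 1 has infinitely many customers. The server reaches station 2 in bounded mean time and stays there while there is work. Since $\rho<1$, the saturated chain is positive recurrent by Foster's criterion. Let $\phi$ and $\psi$ be the long-run numbers of standard and modified cycles per customer of station 2. The law of large numbers, applied to the server's time, gives
\begin{equation}\label{balance}
\phi a+\psi A=\delta .
\end{equation}
Hence the throughput $\lambda_2(\phi+(1+m)\psi)$ of station 1 equals
\begin{equation}\label{rate}
r=r(\phi):=\frac{\lambda_2}{A}\bigl((1+m)\delta-2m\gamma\phi\bigr).
\end{equation}
We call $r$ the {\it threshold}.

\begin{prop}\label{sat}
The system is stable if $\lambda_1<r$ and transient if $\lambda_1>r$.
\end{prop}

\begin{proof}
Let $\lambda_1<r$. Then $\rho_0:=\lambda_1b_1+\rho<1$. Put $W=b_1Q_1+b_2Q_2$, where $Q_1,Q_2$ are the queue lengths. As $Q_2(0)\to\infty$, the upper limit of $\E(W(t)-W(0))$ is at most $(\rho_0-1)t+O(1)$, uniformly in the other coordinates. So there are $t_1$ and $q_2$ such that the drift over time $t_1$ is at most $-1$ whenever $Q_2(0)>q_2$.

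If $Q_2(0)\le q_2$ and $Q_1(0)\to\infty$, the drift over time $t$ tends to its value under saturation, which is $b_1(\lambda_1-r)t+o(t)$. So, for some $t_2$, the drift over time $t_2$ is at most $-1$ in all but finitely many of these states. Stability follows from Foster's criterion with state-dependent time steps (see Foss and Konstantopoulos (2004)).

Let $\lambda_1>r$, and start the saturated system from $o$. The number of arrivals minus the number of departures at station 1 tends to $+\infty$ a.s., so it is bounded below. Thus the original system, started from $o$ with $Q_1(0)$ large, agrees with the saturated one forever with positive probability. On that event $Q_1(t)\to\infty$.
\end{proof}

From now on the system is saturated, and is stationary at the arrival epochs of station 2. Let $X_i$ be the waiting time of customer $i$ at that station. Let $\Delta_i$ be the next interarrival time minus the service time of this customer. Let $U_i$ and $V_{i,1},V_{i,2},\ldots$ be independent copies of the server's absence from station 2 in a standard and in a modified cycle, respectively. The means of $\Delta_i$, $U_i$ and $V_{i,q}$ are $\delta$, $a$ and $A$. Assign to customer $i$ the {\it letter}
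$$
e_i=\begin{cases}1,& \Delta_i\le X_i,\\ 2,& X_i<\Delta_i\le X_i+U_i,\\ 3,& X_i+U_i<\Delta_i.\end{cases}
$$
Then
\begin{equation}\label{lindley}
X_{i+1}=X_i-\Delta_i+U_i\I(e_i\ge2)+V_{i,1}+\dots+V_{i,J_i},
\end{equation}
where $J_i\ge0$ is the least integer that makes the right side non-negative. We have $\phi=\PP(e_0\ne1)$ and $\psi=\E J_0$. The {\it frequency} of a finite word is the proportion of its letters that differ from 1.

If $a<\delta<A$ and all variables are replaced by their means, then \eqref{lindley} becomes, in the coordinate $1-X/A$ and up to endpoints, the Bruin--Troubetzkoy map with parameters $\alpha=\delta/A$ and $\beta=(\delta-a)/A$.

\subsection{Auxiliary Continued Fraction}

Let $\delta\le A$. Put $\ell_0=A$, $\ell_1=\delta$, $\ell_2=\delta-a$ and, as long as $\ell_{n+2}>0$,
\begin{equation}\label{alg}
k_n=\lfloor \ell_n/\ell_{n+1}\rfloor,\qquad \ell_{n+3}=\ell_{n+2}-(\ell_n-k_n\ell_{n+1}).
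\end{equation}
The sequence $\ell_n$ does not increase, so the {\it digits} $k_n$ are positive. The algorithm {\it stops at $n$} if $\ell_{n+2}\le0$. Define vectors $v_n=(P_n,H_n)$ by
$$
v_{-1}=(0,0),\quad v_0=(0,1),\quad v_1=(1,1),\qquad v_{n+2}=v_{n+1}+k_nv_n-v_{n-1},
$$
and put $w_n=v_{n+1}-v_{n-1}$. Then $w_0=(1,1)$ and
\begin{equation}\label{vw}
w_{n+1}=w_n+(k_n-1)v_n,\qquad v_{n+2}=v_n+w_{n+1}.
\end{equation}
For $v=(P,H)$ write $\bar v=P/H$. Finally, let
$$
h_n=H_{n+1}/H_{n+2},\qquad K_{-2}=K_{-1}=1,\qquad K_n=k_nK_{n-2}.
$$

\begin{lemma}\label{cf}
For any sequence of positive integer digits, the following hold.

(i) $H_n$ does not decrease, and $k_nH_n\le H_{n+2}\le k_nH_n+H_{n+1}$.

(ii) $\bar v_0\le\bar v_2\le\dots\le\bar v_3\le\bar v_1$. Also $\bar v_n\ne\bar v_{n+1}$, and $\bar w_n$ lies between these two numbers.

(iii) If the sequence is infinite, then $\lim\bar v_{2n}<\lim\bar v_{2n+1}$ if and only if
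\begin{equation}\label{series}
\sum_{n\ge0}\frac{K_{n-1}}{K_n}=\frac1{k_0}+\frac{k_0}{k_1}+\frac{k_1}{k_0k_2}+\frac{k_0k_2}{k_1k_3}+\dots<\infty .
\end{equation}
In that case $k_n\to\infty$ and $h_n\to0$.
\end{lemma}

\begin{proof}
Part (i) follows by induction. Suppose that $\bar w_n$ lies between $\bar v_n$ and $\bar v_{n+1}$, as it does for $n=0$. By \eqref{vw}, the five numbers
$$
\bar v_n,\ \bar v_{n+2},\ \bar w_{n+1},\ \bar w_n,\ \bar v_{n+1}
$$
are in monotone order. This gives the ordering in (ii) by induction.

Put $E_n=|\det(v_n,v_{n+1})|$ and $D_n=|\det(v_n,w_n)|=|\det(v_n,v_{n+2})|$. Then $D_0=E_0=1$, and \eqref{vw} together with the ordering gives
$$
E_{n+1}=E_n+D_{n+1},\qquad D_{n+1}\ge(k_n-1)E_n .
$$
Thus $E_n\ge1$, which completes (ii). Moreover, $D_n\le E_n$, and $D_n\ge E_n/2$ if $k_{n-1}\ge2$. The gaps $d_n=|\bar v_{n+1}-\bar v_n|=E_n/(H_nH_{n+1})$ are positive and satisfy
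\begin{equation}\label{gap}
d_{n+1}=d_n-\frac{D_n}{H_nH_{n+2}}=d_n\Bigl(1-h_n\frac{D_n}{E_n}\Bigr).
\end{equation}
So the two limits differ if and only if $\sum h_nD_n/E_n<\infty$.

We claim that this is equivalent to $\sum h_n<\infty$. One implication is clear. For the other, suppose that the limits differ. If $k_n=1$ for all large $n$, then $w_n$ is eventually a constant $w$, and $\bar v_n\to\bar w$ by \eqref{vw}. Hence $k_n\ge2$ infinitely often. If $k_{n-1}\ge2$ and $k_n=1$, then $h_n\ge1/2$ by (i), and $h_nD_n/E_n\ge1/4$. This can happen only finitely often. So $k_n\ge2$ and $D_n/E_n\ge1/2$ for all large $n$, and the claim follows.

Now put $u_n=H_{n+2}/K_n$. By (i), $u_n\ge1$ and
$$
u_n\le u_{n-2}+u_{n-1}\frac{K_{n-1}}{K_n},\qquad u_{n-1}\frac{K_{n-1}}{K_n}=u_nh_n .
$$
If either $\sum h_n$ or $\sum K_{n-1}/K_n$ is finite, these relations bound $u_n$ by a convergent product. The terms of the two series are then comparable, so both converge. Finally, \eqref{series} implies $k_n=K_n/K_{n-2}\to\infty$.
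\end{proof}

By the classical Seidel--Stern theorem (see Wall (1948)), condition \eqref{series} says exactly that the fraction \eqref{stieltjes} diverges.

We now define numbers $\phi_-\le\phi_+$ that depend only on the means. If $\delta>A$, put $\phi_\pm=1$. If the algorithm stops at $n$, put
\begin{equation}\label{finite}
\phi_-=\phi_+=\frac{\ell_{n+1}P_{n+1}+|\ell_{n+2}|P_n}{\ell_{n+1}H_{n+1}+|\ell_{n+2}|H_n}.
\end{equation}
If it never stops, put $\phi_-=\lim\bar v_{2n}$ and $\phi_+=\lim\bar v_{2n+1}$.

Two classes of means with $\delta\le A$ play a special role. The means are {\it exceptional} if the algorithm never stops and \eqref{series} holds. They are {\it resonant} if, for some $n$, either
\begin{itemize}
\item[(R1)] $\ell_{n+2}=0$ and $\ell_n/\ell_{n+1}$ is an integer, or
\item[(R2)] $\ell_n=\ell_{n+1}=\ell_{n+2}$.
\end{itemize}
In both cases \eqref{alg} shows that all $\ell_j$ are integer multiples of $\ell_{n+1}$, so $A$, $a$ and $\delta$ are commensurable. In case (R2) the digits equal 1 from $n$ on, and $\phi_\pm=\bar w_n$. In particular, resonant means are not exceptional.

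\subsection{Auxiliary Paths}

Let $\delta\le A$ and $\eta\ge0$. An {\it $\eta$-path of level $n$} is a word $e_0\dots e_{L-1}$ in the letters $1,2,3$, together with points $x_0,\dots,x_L\ge-\eta$, such that for $i<L$
$$
x_i\le\ell_{n+e_i-1}+\eta,\qquad
x_{i+1}-x_i=\begin{cases}-\ell_{n+1},&e_i=1,\\-\ell_{n+2},&e_i=2,\\ \ell_n-\ell_{n+2},&e_i=3.\end{cases}
$$
At level 0 this is the noiseless recursion \eqref{lindley}, with a tolerance $\eta$ in the choice of letters. Consider the substitutions
$$
\chi_k:\quad 1\mapsto2,\qquad 2\mapsto31^k,\qquad 3\mapsto31^{k-1}.
$$
The {\it expansion} of a word of level $n$ is its image under $\chi_{k_0}\circ\dots\circ\chi_{k_{n-1}}$. Associate with a word the vector (number of letters other than 1, length). By \eqref{vw}, the expansions of the level-$n$ letters $1,2,3$ have vectors $v_n,v_{n+1},w_n$.

A path of level 0 is the expansion of a path of level $n$ if its word is the expansion of the latter's word, and the points of the latter are those at which the expanded letters begin and end. The next lemma is the inducing procedure of Bruin and Troubetzkoy with a tolerance added. What matters is that the tolerance does not grow with the level. Put
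$$
\mu_j=\min\{\ell_{j+2},\ \ell_{j+1}-\ell_{j+3},\ (k_j+1)\ell_{j+1}-\ell_j\}\ge0 .
$$
Unless (R2) holds, all $\mu_j$ are positive.

\begin{lemma}\label{parse}
Let $k_0,\dots,k_{n-1}$ be defined, and consider an $\eta$-path of level $0$. Assume that either

(a) $2\eta<\mu_j$ for all $j<n$, or

(b) $\eta=0$ and, for some $g>0$, all $\ell_j$ lie in $g\Z$ while $x_0\notin g\Z$.

\noindent After removal of an initial and a final piece, of total length at most $G_n=3(H_2+\dots+H_{n+1})$, the path is the expansion of a (possibly empty) $\eta$-path of level $n$. If $x_0<\ell_n-\eta$, no initial piece is removed.
\end{lemma}

\begin{proof}
We pass from level $j$ to level $j+1$. Write $k=k_j$ and assume (a). A run of $q$ letters 1 requires $q\ell_{j+1}\le\ell_j+2\eta$, so $q\le k$. Cut the word before every letter other than 1, and remove the initial run of 1's and the last block. Their expansions have total length at most $2kH_j+H_{j+1}\le3H_{j+2}$.

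Each remaining block is $21^q$ or $31^q$. It leads from a point $x$ to a point $x'$, both in $[-\eta,\ell_{j+1}+\eta]$. For $21^q$ with $q\ge1$ we would have $-\eta\le x'\le\eta-\ell_{j+2}$, contrary to (a). So $q=0$, and the block is a valid letter 1 of level $j+1$. For $31^q$,
$$
x'=x-\ell_{j+3}+(k-q)\ell_{j+1},\qquad x\le\ell_{j+2}+\eta .
$$
If $q\le k-2$, then $\ell_{j+1}-\ell_{j+3}\le2\eta$, again contrary to (a). If $q=k$, the block is a valid letter 2. If $q=k-1$, then $x'\le\ell_{j+1}+\eta$ gives $x\le\ell_{j+3}+\eta$, and the block is a valid letter 3.

Under (b) no point of the path lies in $g\Z$, so all the defining inequalities are strict. Each excluded case would then give $\mu_j<0$, and the same proof applies. Finally, a path of level $j<n$ with $x_0<\ell_n-\eta$ cannot begin with the letter 1.
\end{proof}

We next find such paths in the random system. Put
\begin{align*}
\zeta_i&=|\Delta_i-\delta|+|U_i-a|+|V_{i,1}-A|,\\
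\xi_i&=(\delta-\Delta_i)+(U_i-a)\I(e_i\ge2)+(V_{i,1}-A)\I(e_i=3),
\end{align*}
and $S_i=\xi_0+\dots+\xi_{i-1}$. Note that $|\xi_i|\le\zeta_i$. Call the window $[j,j+L]$ {\it $\eta$-good} if
$$
X_j\le A+\eta/2,\qquad \max_{j\le i<j+L}\zeta_i\le\eta/2,\qquad \max_{j\le i\le j+L}|S_i-S_j|\le\eta/2 .
$$

\begin{lemma}\label{good}
(i) For all means, including those with $\delta>A$, we have $\E\min\{(X_0-A)^+,\delta\}\le C\,\E\zeta_0$.

(ii) Let $\delta\le A$ and $0<\eta<\min(a,\delta)$. On an $\eta$-good window $[j,j+L]$, the letters $e_i$ and the points $X_i-S_i+S_j$ form an $\eta$-path of level $0$.
\end{lemma}

\begin{proof}
(i) If $e_0\ne1$, then $X_1$ does not exceed the last absence used in \eqref{lindley}. As $a<A$, in all cases
$$
(X_1-A)^+-(X_0-A)^+\le-\min\{(X_0-A)^+,\delta\}+\zeta_0+\sum_{q\le J_0}|V_{0,q}-A| .
$$
By Wald's identity and \eqref{balance}, the sum has mean at most $(\delta/A)\E\zeta_0$. The two variables on the left have the same law, so the right side has non-negative mean (truncate them and use Fatou's lemma).

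(ii) In the window $\Delta_i>0$ and $U_i+V_{i,1}>\Delta_i$. So $J_i\le1$ and
\begin{equation}\label{step}
X_{i+1}\le\max\{X_i-\Delta_i,\,U_i,\,V_{i,1}\}.
\end{equation}
By induction, $0\le X_i\le A+\eta/2$. Also $e_i=2$ implies $X_i\le\delta+\eta/2$, and $e_i=3$ implies $X_i\le\delta-a+\eta/2$. Subtracting $S_i-S_j$ moves each point by at most $\eta/2$ and gives exactly the required increments.
\end{proof}

The last lemma says that Erlang noise spends little time near any translate of a lattice.

\begin{lemma}\label{noise}
Let $\delta\le A$. Consider a sequence of Erlang systems, together with positive integers $R,M$ and numbers $g>0$ that may vary along the sequence. Put
$$
L=R^4M,\qquad \kappa=R\sqrt{M/N},\qquad \eta=R\sqrt{L/N}=R^2\kappa ,
$$
and assume that $R\to\infty$, $\eta\to0$ and $\eta\le g/4$. Call an index $j$ {\rm typical for} $c\in\mathbb R$ if $[j,j+M]$ is $\kappa$-good and $\dist(c+S_j,g\Z)>4\kappa$.

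Then, with probability tending to one, $[0,L]$ is $\eta$-good and, simultaneously for all $c$, all but at most $2LR^{-1/4}$ of the indices $0\le j<L$ are typical for $c$.
\end{lemma}

\begin{proof}
Let $\mathcal F_i$ be generated by $X_0$ and the variables $\Delta_t,U_t,V_{t,q}$ with $0\le t<i$. The event $\{e_i\ge2\}$ is determined by $X_i,\Delta_i$, and $\{e_i=3\}$ by $X_i,\Delta_i,U_i$. So, given $\mathcal F_i$, the three terms of $\xi_i$ are centred and orthogonal. Hence $S_i$ is a martingale, and
$$
\E(\xi_i^2\mid\mathcal F_i)\ge\operatorname{Var}\Delta_i\ge\frac1{CN},\qquad
\E(\xi_i^4\mid\mathcal F_i)\le\E\zeta_i^4\le\frac C{N^2}.
$$
By Lemma \ref{good}(i) and the inequalities of Chebyshev and Doob, $[0,L]$ fails to be $\eta$-good with probability at most
$$
\frac{C}{\eta\sqrt N}+\frac{CL}{\eta^2N}=O(1/R).
$$
In the same way, $[j,j+M]$ fails to be $\kappa$-good with probability $O(1/R)$. So, with probability tending to one, at most $LR^{-1/4}$ of the short windows fail.

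The rest is a discrete version of Tanaka's local time estimate. Since $\kappa\sqrt N\to\infty$, the moment bounds give $\E(\xi_j^2\I(|\xi_j|\le\kappa)\mid\mathcal F_j)\ge1/(CN)$ eventually. The function $\Phi(s)=\sqrt{\kappa^2+s^2}$ is convex and 1-Lipschitz, and $\Phi''\ge1/(C\kappa)$ on $[-9\kappa,9\kappa]$. Thus $\Phi(S_j-S_i)$, $j\ge i$, is a submartingale whose drift is at least $1/(C\kappa N)$ when $|S_j-S_i|\le8\kappa$. Therefore
$$
\E\,\#\{j\in[i,L):|S_j-S_i|\le8\kappa\}\le C\kappa N\,\E|S_L-S_i|\le C\kappa\sqrt{NL}=CL/R .
$$
Let $Y=\sup_y\#\{j\in[0,L):|S_j-y|\le4\kappa\}$. Then $Y^2$ is at most the number of pairs $(i,j)$ with $|S_i-S_j|\le8\kappa$. So $\E Y^2\le CL^2/R$ and $\PP(Y>LR^{-1/4})\to0$. If $[0,L]$ is $\eta$-good, then $|S_j|\le g/8$ on it. For large $R$, at most one point of $g\Z-c$ is then within $4\kappa$ of any of these $S_j$. This proves the lemma.
\end{proof}

\subsection{Stability Analysis}

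Recall the decreasing function $r(\cdot)$ from \eqref{rate}, and put $r_-=r(\phi_+)$ and $r_+=r(\phi_-)$. Let $r_N$ be the threshold of the Erlang system of order $N$.

\begin{theorem}\label{main}
Fix $m\ge1$ and any positive means $\theta$ with $\rho<1$.

(a) We have
$$
\liminf_{N\to\infty}r_N=r_-,\qquad \limsup_{N\to\infty}r_N=r_+ ,
$$
and $r_-<r_+$ if and only if the means are exceptional. In that case, for every $\lambda_1\in(r_-,r_+)$, the Erlang system is stable for infinitely many $N$ and transient for infinitely many $N$.

(b) The thresholds converge to a common limit along all concentrating sequences of phase-type systems with means $\theta$ if and only if the means are neither exceptional nor resonant. For non-resonant means, all limit points along such sequences lie in $[r_-,r_+]$.
\end{theorem}

\noindent{\bf Remark.} In the coordinates $(\ell_{n+1}/\ell_n,\ell_{n+2}/\ell_n)$, the algorithm \eqref{alg} is the Gauss map of Bruin and Troubetzkoy (2003). They proved that the points whose orbits stay in the open triangle $0<\beta<\alpha<1$ (the points of {\it infinite type}) form a Lebesgue null set (their Theorem 6). They also proved that the digit sequences of these points are exactly those with $k_n\ge2$ for infinitely many even and infinitely many odd $n$ (their Theorem 7). Exceptional means give points of infinite type, because $k_n\to\infty$ and $\ell_n-\ell_{n+1}\ge\ell_{n+2}-\ell_{n+3}$ force $\ell_n$ to decrease strictly. So the common limit in (b) exists for almost all means. Exceptional means are exhibited after the proof.

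\begin{proof}
By \eqref{rate}, Proposition \ref{sat} and Lemma \ref{cf}(iii), it suffices to study the limit points of $\phi$. If $\delta>A$, then $1-\phi=\PP(X_0\ge\Delta_0)\to0$ along any concentrating sequence, by Lemma \ref{good}(i). So let $\delta\le A$.

\medskip
{\it Bounds for non-resonant means.} Take any concentrating sequence. Fix a level $n$, a small $\eta>0$ as required in Lemmas \ref{parse}(a) and \ref{good}(ii), and a length $L$. Since $\E\zeta_0\to0$, the window $[0,L]$ is $\eta$-good with probability tending to one. Its word is then the expansion of an $\eta$-path of level $n$, apart from at most $G_n$ letters. The expected frequency of this word is $\phi$.

Suppose the algorithm never stops. By Lemma \ref{cf}(ii), the frequency of any expansion lies between $\bar v_n$ and $\bar v_{n+1}$. Letting $L\to\infty$ and then $n\to\infty$, we see that all limit points of $\phi$ lie in $[\phi_-,\phi_+]$.

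Suppose it stops at $n$. If $\ell_{n+2}<0$, the level-$n$ letter 3 is impossible for small $\eta$. If $\ell_{n+2}=0$, this letter occurs only at points of $[-\eta,\eta]$. The displacement between two successive occurrences would lie in $\ell_n+\ell_{n+1}\Z$, and this set does not contain $0$ because (R1) fails. So, for small $\eta$, the letter 3 occurs at most once. In both cases the path is bounded, and so the numbers $q_1,q_2$ of its letters 1 and 2 satisfy $q_1\ell_{n+1}-q_2|\ell_{n+2}|=O(1)$. The frequency therefore equals \eqref{finite} up to $O(1/L)$, and $\phi$ converges to \eqref{finite}.

This proves the last assertion of (b), and the whole theorem for means that are neither exceptional nor resonant.

\medskip
{\it Exceptional means.} We construct orders $N(n)\to\infty$ along which $\phi-\bar v_{n+1}\to0$. Taking $n$ odd and $n$ even then shows that $\phi_-$ and $\phi_+$ are both limit points for the Erlang systems.

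By Lemma \ref{cf}, $k_n\to\infty$, $H_{n+1}/H_n\to\infty$, and
$$
k_{n+1}H_{n+1}/H_{n+2}\ge H_{n+3}/H_{n+2}-1\to\infty .
$$
In particular, $G_n=O(H_{n+1})$. Throughout this part $n$ is large. Put
$$
g=\ell_{n+1},\quad R=\Bigl\lfloor\Bigl(\frac{k_{n+1}H_{n+1}}{H_{n+2}}\Bigr)^{1/8}\Bigr\rfloor,\quad M=RH_{n+2},\quad N=\Bigl\lceil\frac{16R^6M}{g^2}\Bigr\rceil ,
$$
and define $L,\kappa,\eta$ as in Lemma \ref{noise}. Then $g\to0$, $\eta\le g/4$ and $\kappa\sim g/(4R^2)$, so that lemma applies. All $\mu_j$ are positive, and $\mu_j=\ell_{j+2}$ when $k_{j+1}\ge2$. Hence $\min_{j<n}\mu_j=g$, and Lemma \ref{parse}(a) applies with both tolerances $\eta$ and $\kappa$.

We need two facts about $\eta$-paths of level $n$ whose expansions have length at most $L$.
\begin{itemize}
\item[(F1)] {\it Modulo $g$, such a path stays within $\kappa$ of its first point.} The letter 1 moves it by $-g$. The letters 2 and 3 move it by $-\ell_{n+2}$ and $k_ng-\ell_{n+3}$, and their expansions have length at least $H_{n+1}/2$. So the total movement modulo $g$ is at most
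$$
\frac{2L}{H_{n+1}}\,\ell_{n+2}\le\frac{2R^5H_{n+2}\,g}{k_{n+1}H_{n+1}}\le\frac{2g}{R^3}\le\kappa .
$$
This estimate also shows that $\ell_{n+2}\le\kappa$.
\item[(F2)] {\it In a piece without the letter 3, the expansions of the letters 1 have total length at most $2H_{n+2}$.} Such a piece is decreasing, so it contains at most $(\ell_n+2\eta)/g<k_n+2$ letters 1. It remains to note that $(k_n+1)H_n\le2H_{n+2}$.
\end{itemize}

We work on the event of Lemma \ref{noise}. The points $x_i=X_i-S_i$, $0\le i\le L$, form an $\eta$-path. Apply Lemma \ref{parse} to it, and let $c$ be the first point of the resulting path of level $n$. Call $i$ {\it marked} if the expansion of a letter 2 or 3 of this path begins at $i$. By (F2) and the bound on $G_n$, every subinterval of $[0,L]$ of length $4H_{n+2}$ contains a marked index. For marked $i$, the definition of a path and (F1) give
$$
x_i\le g+\eta,\qquad \dist(x_i-c,g\Z)\le\kappa .
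$$

Let $j\le L-M$ be typical for $c$, and take a marked $i\in[j,j+4H_{n+2}]$. By Lemma \ref{good}(ii), the points $x_t+S_j$, $i\le t\le j+M$, form a $\kappa$-path. Its first point $y=x_i+S_j$ satisfies
$$
y<2g<\ell_n-\kappa,\qquad \dist(y,g\Z)>3\kappa .
$$
By Lemma \ref{parse}, apart from a final piece, it is the expansion of a $\kappa$-path of level $n$ that starts at $y$. By (F1), that path stays at distance more than $2\kappa$ from $g\Z$. But the letter 3 requires a point of $[-\kappa,\ell_{n+2}+\kappa]\subset[-2\kappa,2\kappa]$, so it does not occur.

By (F2), all but $O(H_{n+2})$ of the letters $e_j,\dots,e_{j+M-1}$ thus belong to complete expansions of the level-$n$ letter 2. So the frequency $F_j$ of this word is $\bar v_{n+1}+O(1/R)$. With probability tending to one, this holds for all but $o(L)$ indices $j<L$. By stationarity,
\begin{equation}\label{average}
\phi=\E\,\frac1L\sum_{j=0}^{L-1}F_j ,
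\end{equation}
and hence $\phi-\bar v_{n+1}\to0$, as required.

\medskip
{\it Resonant means, part (a).} Let $n$ be as in (R1) or (R2). Apply Lemma \ref{noise} with the fixed number $g=\ell_{n+1}$ and with $R=M=\lfloor N^{1/8}\rfloor$, and work on its event. All increments of a path lie in $g\Z$, so $X_j\equiv X_0+S_j$ modulo $g$ for $j\le L$.

If $j$ is typical for $c=X_0$, then all points of the $\kappa$-path on $[j,j+M]$ are at distance more than $4\kappa$ from $g\Z$. It is therefore a $0$-path, and Lemma \ref{parse}(b) applies. In case (R1), a $0$-path of level $n$ that avoids $g\Z$ has no letter 3 and a bounded number of letters 1. In case (R2) it has only letters 3. So $F_j$ equals $\bar v_{n+1}$ or $\bar w_n$, respectively, up to $O(1/M)$. These are the values of $\phi_\pm$, and \eqref{average} gives (a).

\medskip
{\it Resonant means, part (b).} We construct concentrating sequences with different limits. First, there are digits $k_0,\dots,k_n$ for which the backward recursion
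$$
\ell_j=k_j\ell_{j+1}+\ell_{j+2}-\ell_{j+3},\qquad j=n,\dots,0,
$$
started from $(\ell_{n+1},\ell_{n+2},\ell_{n+3})=(g,0,0)$, ends at $(\ell_0,\ell_1,\ell_2)=(A,\delta,\delta-a)$. In case (R1), append the digit $k_n=\ell_n/g$. In case (R2), take $n$ minimal. Then $n\ge2$, and $\ell_{n-1}=k_{n-1}g$ with $k_{n-1}\ge2$. Decrease $k_{n-1}$ by one and put $k_n=1$.

Now start the recursion from $(g,s,-t)$, where $s,t>0$ are small. The resulting sequence decreases strictly, and $0<\ell_{j+2}-\ell_{j+3}<\ell_{j+1}$ for $j\le n$. So it is the output of \eqref{alg} for some non-resonant means $\theta'$ close to $\theta$. With $v_j$ computed from these digits,
$$
\phi':=\phi_\pm(\theta')=\frac{sP_{n+2}+tP_{n+1}}{sH_{n+2}+tH_{n+1}} .
$$
By Lemma \ref{cf}(ii), this is a non-constant function of $s/t$. Keep $s/t$ fixed and let $s\to0$, so that $\theta'\to\theta$. Multiplying $\theta'$ by a factor that tends to one does not change $\phi'$, so we may assume $\theta'<\theta$ in every coordinate.

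Let each primitive have, with probability $1-1/N$, the Erlang distribution of order $N$ with the mean prescribed by $\theta'$. Otherwise let it be exponential, with the mean chosen so that the overall means are $\theta$. These distributions are of phase type. As $N\to\infty$, the primitives tend to $\theta'$ in probability, and their $L^1$ distances from both $\theta'$ and $\theta$ are at most $C|\theta-\theta'|+o(1)$.

Define $\zeta_i$, $S_i$ and good windows using the constants $a',A',\delta'$ of $\theta'$. Lemma \ref{good} remains valid, since its proof used the true means only to bound $\E J_0$. Hence
$$
\PP(X_0>A'+\delta'/2)\le C|\theta-\theta'|+o(1).
$$
By \eqref{step}, for any fixed $L$ and small $\eta$, the window $[1,1+L]$ is $\eta$-good with probability at least $1-C|\theta-\theta'|-o(1)$. Here $C$ does not depend on $\eta$ or $L$. The argument for non-resonant means, applied to $\theta'$, now gives
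$$
\limsup_{N\to\infty}|\phi-\phi'|\le C|\theta-\theta'| .
$$
A diagonal choice of $N$ yields a concentrating sequence with means $\theta$ and $\phi\to\phi'$. Two different values of $s/t$ give two different limits.
\end{proof}

Lemma \ref{cf} also settles unique ergodicity in the Bruin--Troubetzkoy family. As in their Theorem 7, we identify a map of infinite type on its attractor with the shift on the orbit closure of $s^{(0)}$, where
$$
s^{(n)}=\lim_{j\to\infty}\chi_{k_n}\circ\dots\circ\chi_{k_j}(3).
$$

\begin{corollary}
A Bruin--Troubetzkoy map of infinite type is uniquely ergodic if and only if $\sum K_{n-1}/K_n=\infty$, that is, if and only if \eqref{stieltjes} converges.
\end{corollary}

\begin{proof}
Unique ergodicity means that every finite word has a uniform density of occurrences in $s^{(0)}$. If \eqref{series} holds, then $s^{(n)}$ contains the letter 1 for all large $n$. Its expansions are arbitrarily long subwords of $s^{(0)}$ whose frequencies $\bar v_n$ do not converge.

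If the series diverges, then it diverges for every shift of the digit sequence, since a shift changes its terms by bounded factors. By Lemma \ref{cf}, the letter 1 has a uniform density in each $s^{(n)}$. The other letters of $s^{(n)}$ occur with bounded gaps and correspond one-to-one to the letters of $s^{(n+1)}$, with 2 corresponding to 1. So all three letters have uniform densities in each $s^{(n)}$. The sequence $s^{(0)}$ is the expansion of $s^{(n)}$, and the lengths of the expanded letters tend to infinity with $n$. Hence every finite word has a uniform density in $s^{(0)}$.
\end{proof}

For instance, if $k_n=(n+1)^p$, then $K_{n-1}/K_n$ is of order $n^{-p/2}$. So squares give a uniquely ergodic map and cubes do not.

\medskip
We end with the size of the oscillation.

\smallskip
\noindent{\bf Remark.} {\it For every $m\ge1$, the supremum of $r_+/r_-$ over all means is $1+m/2$.}

For the upper bound we may assume that the means are exceptional. Let the expansion of the level-$n$ letter 1 contain $q$ letters 3, so $0\le q\le P_n$. Its total displacement is $-\ell_{n+1}=-\delta H_n+aP_n+Aq$. Letting $n\to\infty$ gives $\delta/(a+A)\le\phi_\pm\le\delta/a$, and so
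$$
r_+/r_-\le(2+m)a/(a+A)<1+m/2 .
$$

For the lower bound, take a point of infinite type with digits $k_n=z^n$, where $z\ge10$ is an integer. Here $\ell_2\le\ell_1/z$ and $\ell_0\le\ell_1+\ell_2$, so $a/A\ge(z-1)/(z+1)>1/2$. The triple therefore arises from some means for every $m$. We have $\bar v_2=1/2$, $\bar v_3=1$, $h_0=1/2$ and $h_1=2/(z+1)$. By Lemma \ref{cf}(i) and induction,
$$
h_n\le\frac{h_{n-2}}{z(1-h_{n-1})}\le\frac{5}{4z}\,h_{n-2},\qquad n\ge2 .
$$
Thus $\sum_{n\ge2}h_n<1/z$, and \eqref{gap} gives
$$
\frac12\le\phi_-\le\frac12+\frac1{2z},\qquad 1-\frac1{2z}\le\phi_+\le1 .
$$
As $z\to\infty$, both $\delta/A$ and $2\gamma/A$ tend to one, so $r_+/r_-\to1+m/2$.

For a concrete system, take $m=1$, $z=10$ and $A=\lambda_2=1$. The means with these digits are
$$
b_1\approx0.1809,\qquad b_2\approx0.0900,\qquad \gamma\approx0.3191 .
$$
For the exact means and any $\lambda_1\in[1.22,\,1.46]$, the Erlang system is stable for infinitely many $N$ and transient for infinitely many $N$.

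\begin{thebibliography}{99}

\bibitem{BK} M.~Boshernitzan and I.~Kornfeld (1995). Interval translation mappings. {\it Ergodic Theory Dynam. Systems} {\bf 15}.

\bibitem{BR} H.~Bruin and S.~Radinger (2023). Interval translation maps with weakly mixing attractors. arXiv:2312.10533.

\bibitem{BT} H.~Bruin and S.~Troubetzkoy (2003). The Gauss map on a class of interval translation mappings. {\it Israel J. Math.} {\bf 137}. Theorem numbers refer to arXiv:math/0211351.

\bibitem{CH} J.-R.~Chazottes and M.~Hochman (2010). On the zero-temperature limit of Gibbs states. {\it Comm. Math. Phys.} {\bf 297}.

\bibitem{CFK1} N.~Chernova, S.~Foss and B.~Kim (2011). On the stability of a polling system with an adaptive service mechanism. arXiv:1105.2069.

\bibitem{CFK2} N.~Chernova, S.~Foss and B.~Kim (2012). A polling system whose stability region depends on a whole distribution of service times. arXiv:1205.6234.

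\bibitem{DHV} J.\,G.~Dai, J.\,J.~Hasenbein and J.\,H.~Vande Vate (2004). Stability and instability of a two-station queueing network. {\it Ann. Appl. Probab.} {\bf 14}.

\bibitem{FP} F.~Fernandes and B.~Pires (2019). A switched server system semi-conjugate to a minimal interval exchange. arXiv:1903.00806.

\bibitem{F} S.~Foss (2009). Some open problems related to stability. arXiv:0909.0462.

\bibitem{FK} S.~Foss and T.~Konstantopoulos (2004). An overview of some stochastic stability methods. {\it J. Oper. Res. Soc. Japan} {\bf 47}.

\bibitem{HS} P.~Hubert and A.~Skripchenko (2026). Rigidity and nonrigidity for interval translation maps. arXiv:2611.27528.

\bibitem{MMPV} I.\,M.~MacPhee, M.\,V.~Menshikov, S.~Popov and S.~Volkov (2006). Periodicity in the transient regime of exhaustive polling systems. {\it Ann. Appl. Probab.} {\bf 16}.

\bibitem{S} L.\,D.~Servi (1986). D/G/1 queues with vacations. {\it Oper. Res.} {\bf 34}.

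\bibitem{W} H.\,S.~Wall (1948). {\it Analytic Theory of Continued Fractions.} Van Nostrand, New York.

\end{thebibliography}

\end{document}
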